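# The Second Order Cost of Using the Submodel for Doubly Censored Current Status Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly censored current status data follow a submodel of the current status model. Van der Laan and Jewell (2001) proposed estimating smooth functionals by substituting the submodel NPMLE of the duration distribution $G$. Their reason was that, for Lipschitz weight functions, the second order term should fall from $n^{-2/3}$ to $n^{-4/5}$. We determine how small this term can be for any estimator of $G$ that is a distribution function and is used for all functionals. We assume that the monitoring density is smooth and positive on a compact interval, that the weights are supported inside this interval, and that $G$ has a continuous density bounded away from zero and infinity.

For weights of Hölder smoothness $s\in[0,2]$ the minimax order is exactly $n^{-(2+s)/5}$, and the NPMLE attains it. For Lipschitz weights this is $n^{-3/5}$. In the worst case, therefore, every such estimator has a larger second order term than the NPMLE that ignores the submodel. Moreover, at each $G$ the bound $n^{-4/5}$ fails for some continuously differentiable weight. If the density of $G$ has smoothness $\gamma\in(0,1/2)$ and the monitoring distribution is known, the minimax order is exactly $(n\log n)^{-(2+s+\gamma)/5}$. For $\gamma\ge 1/2$ it is $n^{-1/2-s/5}$, up to a logarithmic factor.

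**Key words:** doubly censored current status data, substitution estimator, second order term, minimax lower bound, nonparametric maximum likelihood estimator

## 1 Introduction

In some studies of disease transmission neither end of a duration $T$ is observed. The initial event is known only to be uniformly distributed over a window of observed length $C$. At the end of the window one records the indicator $\Delta$ that the final event has occurred. Jewell, Malani and Vittinghoff (1994) introduced this model. If $T$ has distribution $G$ and is independent of the window and the initial time, then

$$P(\Delta=1\mid C=x)=F_G(x)=\frac{K_G(x)}{x},\qquad K_G(x)=\int_0^xG(t)\,dt. \tag{1}$$

We observe $n$ independent copies of $(C,\Delta)$, with empirical measure $P_n$. The distribution of $C$ is $H$, with density $h$. In the ordinary current status model the regression function $F$ of $\Delta$ on $C$ is only required to be monotone. Model (1) also requires $xF(x)$ to be convex.

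For a bounded weight function $m$, consider the parameter $\mu_m(F)=\int mF\,dH$. Up to sign and a known constant, this is the parameter $\int r_1(1-F)\,dx$ of van der Laan and Jewell (2001), with $r_1=mh$. When $G$ has a positive density, its efficient influence curve is $m(C)(\Delta-F_G(C))$ in both models (van der Laan, Bickel and Jewell, 1997). Efficient estimators $\tilde F_n$ can thus differ only in the *second order term*

$$R_n(m)=\mu_m(\tilde F_n)-\mu_m(F_G)-P_n\{m(C)(\Delta-F_G(C))\}. \tag{2}$$

For the ordinary current status NPMLE this term is $O_P(n^{-2/3})$ (Huang and Wellner, 1995). Theorem 4.1 of van der Laan and Jewell (2001) states that for the submodel NPMLE it is $O_P(n^{-4/5})$ when $m$ has a bounded derivative. On that basis they recommend the submodel NPMLE.

We ask how small (2) can be. By a *substitution estimator* we mean $\tilde F_n=F_{\tilde G_n}$, where $\tilde G_n$ is a distribution function on $[0,\infty)$ computed from the data. It may be randomized and may depend on $H$, but, like the NPMLE, it may not depend on $m$. We do not require it to be consistent.

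The following assumptions hold throughout. The distribution $H$ is concentrated on $[a,b]$, where $h$ is positive and twice continuously differentiable. We take $a>0$ and choose the unit of time so that $b<1$. We fix a nondegenerate interval $J=[a',b']\subset(a,b)$ and constants $0<\lambda<1<\bar\lambda$. Hölder norms are defined by $|f|_0=\sup|f|$ and

$$|f|_s=|f|_0+\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^s}\quad(0<s\le1),\qquad |f|_s=|f|_0+|f'|_{s-1}\quad(1<s\le2).$$

For $s,\gamma\in[0,2]$ we use two classes.

- $\mathcal M_s$ consists of the measurable functions $m$ on $\mathbb R$ that vanish outside $J$ and satisfy $|m|_s\le1$.
- $\mathcal G_\gamma$ consists of the absolutely continuous distributions on $[0,\infty)$ whose density $g$, restricted to $[0,1]$, is continuous and satisfies $g\ge\lambda$ and $|g|_\gamma\le\bar\lambda$.

The statement that $R_n(m)=O_P(\rho_n)$ *uniformly* means that
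$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{G,m}P_G(|R_n(m)|>M\rho_n)=0.$$
The supremum is outside the probability, so the weight is never chosen after seeing the data. We write $\lesssim$ for inequality up to a constant that is uniform over the classes concerned.

We prove the following bounds on the worst case order of $R_n(m)$ over $\mathcal G_\gamma\times\mathcal M_s$.

| Smoothness of $g$ | Lower bound for all substitution estimators | Order attained | Estimator |
|---|---|---|---|
| $\gamma=0$ | $n^{-(2+s)/5}$ | the same | NPMLE |
| $0<\gamma<1/2$ | $(n\log n)^{-(2+s+\gamma)/5}$ | the same | section 4, $H$ known |
| $1/2\le\gamma\le2$ | $n^{-1/2-s/5}$ | $(n/\log n)^{-1/2-s/5}$ | section 4, $H$ known |

These bounds change the comparison between the two models. For $s=1$ and $\gamma=0$, no substitution estimator improves on $n^{-3/5}$, whereas the ordinary NPMLE attains $n^{-2/3}$ on the same class. The loss comes from the requirement that the estimate lie in the submodel, so no other way of fitting the submodel avoids it. The order $n^{-4/5}$ is correct, and optimal over $\mathcal G_0$, for $s=2$. For weights with only one derivative it fails at every $G$, so Theorem 4.1 of van der Laan and Jewell (2001) needs stronger hypotheses. When $s+\gamma<1/2$ the loss is of first order: no substitution estimator is uniformly $n^{1/2}$-consistent.

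Related upper bounds are known for particular shape constrained estimators. Balabdaoui and Wellner (2007) show that, under smoothness and strict convexity, the integrated least squares estimator of a convex density is within $O((\log n/n)^{3/5})$ of the empirical distribution function. Söhl (2015) treats Hölder weights for the Grenander estimator.

The closest lower bound is due to Bickel and Ritov (2003). They show that an estimator with the optimal global rate cannot be plugged efficiently into all bounded linear functionals. We assume no global rate, and we find the order of the remainder, including cases where efficiency is possible. We pair each hypothesis with its own functional, a device used by Han (2021) for symmetric properties of discrete distributions. The obstruction in our proof is that an estimated probability is nonnegative; see Jacob and Thiery (2015) for the conflict between nonnegativity and exact unbiasedness. Rates in powers of $n\log n$ are familiar for nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999). Here they arise for linear ones.

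Section 2 contains the lower bounds. In section 3 we analyze the two NPMLEs. In section 4 we construct estimators for $\gamma>0$ and determine when uniformly efficient substitution is possible. Section 5 discusses the scope of the results.

## 2 Lower bounds for substitution estimators

### 2.1 Reduction to nonnegative statistics

Fix a smooth function $\phi\ge0$ with support in $[1/3,2/3]$ and integral one. Fix also a smooth function $\chi$ with compact support in $(0,1)$ such that $\chi''=1$ on $[1/3,2/3]$. Divide $J$ into $N$ intervals $I_j$ with left endpoints $t_j$ and length $\delta=|J|/N$. Prescribed values of $\delta$ are understood up to the rounding of $N$. Put

$$\phi_j(x)=\frac1\delta\,\phi\Big(\frac{x-t_j}{\delta}\Big),\qquad \chi_j(x)=\delta^2\chi\Big(\frac{x-t_j}\delta\Big),\qquad m_j(x)=\frac{x\phi_j''(x)}{h(x)}.$$

For $w\in[-2,2]^N$ let $m_w=c_0\delta^{3+s}\sum_jw_jm_j$. The $l$-th derivative of $m_w$ is $O(c_0\delta^{s-l})$ for $l=0,1,2$. We can therefore fix $c_0>0$ so that $m_w\in\mathcal M_s$ for all $N$ and $w$.

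Two integrations by parts give $\mu_{m_j}(F_G)=\int\phi_j''K_G\,dx=\int\phi_j\,dG$ for every $G$. Hence, for any substitution estimator,

$$R_n(m_w)=c_0\delta^{3+s}\sum_{j=1}^Nw_j(T_j-\theta_j-Z_j), \tag{3}$$

where

$$T_j=\int\phi_j\,d\tilde G_n\ge0,\qquad\theta_j=\int\phi_j\,dG,\qquad Z_j=P_n\{m_j(\Delta-F_G)\}.$$

The $Z_j$ are centered. They are uncorrelated because the $m_j$ have disjoint supports, and $EZ_j^2\lesssim(n\delta^5)^{-1}$. The only property of the estimator that we shall use is $T_j\ge0$.

**Lemma 2.1** *Let $W_1,\dots,W_N$ be independent, with $1/2\le|W_j|\le2$ and $EW_j\le0$. For any constants $T_j\ge0$ we have $P(\sum_jT_jW_j\le0)\ge1/64$.*

**Proof.** Independently replace each $W_j$ by $2$ with the probability that makes its mean zero. This can only increase $S=\sum_jT_jW_j$, so we may assume $EW_j=0$. We may also assume $\sigma^2=ES^2>0$.

Since $EW_j^4\le4EW_j^2\le16(EW_j^2)^2$, we have $ES^4\le16\sigma^4$. Hölder's inequality gives $E|S|\ge\sigma^3/(ES^4)^{1/2}\ge\sigma/4$. On the other hand, $E|S|=2E\max(-S,0)\le2\sigma P(S<0)^{1/2}$. □

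Let $G_*\in\mathcal G_0$ have density $g_*$, and write $F_*=F_{G_*}$ and $\bar g_j=\int\phi_jg_*\in[\lambda,\bar\lambda]$. For $\xi\in\{-1,0,1\}^N$ and sufficiently small $\eta\in(0,1/2]$, let $G_\xi$ have density

$$g_\xi=g_*+\eta\sum_j\bar g_j\xi_j\chi_j''.$$

Then $K_{G_\xi}=K_{G_*}+\eta\sum_j\bar g_j\xi_j\chi_j$, and under $G_\xi$ we have $\theta_j=\bar g_j(1+\eta\xi_j)$. The likelihood ratio of $G_\xi$ to $G_*$ is $\prod_jL_j(\xi_j)$, where

$$L_j(z)=\prod_{i:C_i\in I_j}(1+ze_i),\qquad e_i=\frac{\eta\bar g_j\chi_j(C_i)}{C_i}\,\frac{\Delta_i-F_*(C_i)}{F_*(C_i)(1-F_*(C_i))}\quad(C_i\in I_j). \tag{4}$$

On $[a,b]$ we have $\lambda a/2\le F_*\le1-\lambda(1-b)$, so $|e_i|\lesssim\eta\delta^2$.

Now draw the $\xi_j$ independently from a common prior, and draw the data from $G_\xi$. Let $w_j=w(\xi_j)$ for a function $w$ with $1/2\le|w|\le2$. The weight $m_w$ is thus determined by the true distribution.

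**Lemma 2.2** *Let $d=E\{w(\xi_1)(1+\eta\xi_1)\}>0$, where $N$, $\eta$ and $w$ may depend on $n$. Suppose that*

*(i) with probability tending to one, $E(w_j\mid\text{data})\le0$ for all $j$;*

*(ii) $Nd^2\min(1,n\delta^5)\to\infty$.*

*Then for all large $n$ and every substitution estimator there is a value of $\xi$ such that*

$$P_{G_\xi}\big(R_n(m_w)\le-c_1d\,\delta^{2+s}\big)\ge1/65,\qquad c_1=c_0\lambda|J|/2.$$

**Proof.** Condition on the data and on any randomization in the estimator. The $T_j$ are then constants, and by (4) the $\xi_j$ are independent. Lemma 2.1 and (i) show that $\sum_jw_jT_j\le0$ with unconditional probability at least $1/64-o(1)$.

The sum $\sum_jw_j(\theta_j+Z_j)$ has mean $d\sum_j\bar g_j\ge\lambda Nd$. Conditioning on $\xi$ shows that its variance is $O(N\{1+(n\delta^5)^{-1}\})$. By (ii) it exceeds $\lambda Nd/2$ with probability tending to one.

When both events occur, (3) gives $R_n(m_w)\le-c_1d\,\delta^{2+s}$. The $o(1)$ terms do not depend on the estimator. Finally, some value of $\xi$ gives a conditional probability at least as large as the average. □

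### 2.2 The minimax bounds

**Theorem 2.1** *Let $0\le s\le2$ and $0\le\gamma<1/2$. Put $\rho_n=n^{-(2+s)/5}$ if $\gamma=0$, and $\rho_n=(n\log n)^{-(2+s+\gamma)/5}$ if $\gamma>0$. There is a $c>0$ such that, for all large $n$, every substitution estimator satisfies*

$$\sup_{G\in\mathcal G_\gamma,\ m\in\mathcal M_s}P_G(|R_n(m)|\ge c\rho_n)\ge1/65.$$

**Proof.** *The case $\gamma=0$.* Let $g_*$ be any continuous probability density on $[0,1]$ with $\lambda<g_*<\bar\lambda$. Fix $\eta\le1/2$ so small that every $g_\xi$ satisfies the same strict inequalities. Take $\xi_j$ uniform on $\{-1,0,1\}$ and set

$$w(-1)=-(1+\eta),\qquad w(0)=2-\tfrac32\eta^2,\qquad w(1)=-(1-\eta).$$

Then $3d=2-\frac32\eta^2-2(1-\eta^2)=\eta^2/2$.

Let $n\delta^5=c_2$. With probability tending to one, each $I_j$ contains at most $2n\delta\sup h$ monitoring times. If $c_2$ is a sufficiently small constant, it follows that $\sum_{C_i\in I_j}e_i^2\le\eta^2/4$ for all $j$. In that case

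$$L_j(1)L_j(-1)=\prod_{C_i\in I_j}(1-e_i^2)\ge1-\eta^2/4.$$

The inequality between arithmetic and geometric means now gives

$$(1-\eta)L_j(1)+(1+\eta)L_j(-1)\ge2\big(1-\tfrac54\eta^2\big)^{1/2}\ge2-\tfrac32\eta^2=w(0)L_j(0),$$

where the second inequality uses $\eta^2\le4/9$. This is condition (i) of Lemma 2.2. Condition (ii) holds because $N\to\infty$. We obtain a $c>0$ and, for all large $n$ and each estimator, a $\xi$ such that

$$P_{G_\xi}\big(|R_n(m_w)|\ge c\eta^2n^{-(2+s)/5}\big)\ge1/65. \tag{5}$$

*The case $0<\gamma<1/2$.* Take $g_*=1$ on $[0,1]$ and $\eta=c_3\delta^\gamma$, with $c_3$ so small that every $G_\xi$ belongs to $\mathcal G_\gamma$. Let $\xi_j$ be uniform on $\{-1,1\}$ and let $w(z)=z-\eta/2$. Then $d=\eta/2$. Choose $n\delta^5=c_4/\log n$. Condition (ii) holds because $\delta^{2\gamma-1}/\log n\to\infty$.

By (4), $E(\xi_j\mid\text{data})=\tanh Q_j$, where

$$Q_j=\sum_{i=1}^nI(C_i\in I_j)\operatorname{artanh}(e_i).$$

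Under $G_\xi$ the summands are independent, are $O(\eta\delta^2)$, and have second moment $O(\eta^2\delta^5)$. Their mean is also $O(\eta^2\delta^5)$, since $\operatorname{artanh}e=e+O(|e|^3)$ and

$$E_{G_\xi}\{e_iI(C_i\in I_j)\}=\xi_jE_{G_*}\{e_i^2I(C_i\in I_j)\}.$$

Thus $E_{G_\xi}Q_j=o(\eta)$. Bernstein's inequality gives, for large $n$,

$$P_{G_\xi}(Q_j>\eta/2)\le\exp\{-c/(n\delta^5+\delta^2)\},$$

where $c$ does not depend on $c_4$. For small $c_4$ this is at most $1/n$. Since $N=o(n)$, with probability tending to one we have $\tanh Q_j\le\eta/2$ for all $j$. This is (i). Lemma 2.2 gives a lower bound of order $\delta^{2+s+\gamma}$. □

The next bound holds at a single $G$, however smooth, and even if the estimator is allowed to depend on $G$.

**Theorem 2.2** *Let $0\le s\le2$, and let $G$ be any distribution with $0<F_G<1$ on $J$. There is a $c>0$ such that, for all large $n$, every substitution estimator satisfies*

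$$\sup_{m\in\mathcal M_s}P_G\big(|R_n(m)|\ge cn^{-1/2-s/5}\big)\ge1/13.$$

**Proof.** Take $\delta=n^{-1/5}$. Since $\sum_j\theta_j\le|\phi|_0/\delta$, at least $N/2$ indices satisfy $\theta_j\le B$, where $B=2|\phi|_0/|J|$.

Given the monitoring times, the $Z_j$ are independent. Each is a sum of independent centered terms of size $O(n^{-2/5})$. Its conditional variance is

$$n^{-2}\sum_im_j(C_i)^2F_G(C_i)(1-F_G(C_i)),$$

which has mean bounded away from zero and variance $O(n^{-4/5})$. Hence all $N$ conditional variances exceed a positive constant with probability tending to one. On that event the Berry–Esseen theorem gives $P(Z_j\le-B-1\mid C_1,\dots,C_n)\ge p$ for a constant $p>0$ and all large $n$.

It follows that, with probability tending to one, at least $pN/4$ indices have both $\theta_j\le B$ and $Z_j\le-B-1$. For these indices $T_j-\theta_j-Z_j\ge1$, so

$$\sum_j(T_j-\theta_j-Z_j)^2\ge pN/4.$$

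Let the $w_j$ be independent random signs, independent of the data and the estimator. A sum $S=\sum_jw_jx_j$ with fixed $x_j$ has $ES^4\le3(ES^2)^2$. The Paley–Zygmund inequality therefore gives $P(S^2\ge ES^2/2)\ge1/12$. By (3),

$$|R_n(m_w)|\ge c_0\delta^{3+s}(pN/8)^{1/2}$$

with probability at least $1/12-o(1)$. The right side is of order $n^{-1/2-s/5}$, and some fixed $w$ gives at least the average probability. □

### 2.3 A fixed distribution and a fixed functional

The unfavorable pair $(G,m)$ in section 2.2 changes with $n$. It can be held fixed at the cost of an arbitrarily slowly vanishing factor. Let $\mathcal X_s$ be the closure, in the norm $|\cdot|_s$, of the twice continuously differentiable functions vanishing outside $J$. The members of $\mathcal X_1$ are continuously differentiable.

**Theorem 2.3** *Let $0\le s\le2$, let $\epsilon_n\downarrow0$, and let any sequence of substitution estimators be given.*

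*(a) There are $G\in\mathcal G_0$ and $m\in\mathcal M_s\cap\mathcal X_s$ such that*
$$\limsup_nP_G\big(|R_n(m)|>\epsilon_nn^{-(2+s)/5}\big)\ge1/200.$$

*(b) For every $G$ with $0<F_G<1$ on $J$ there is an $m\in\mathcal M_s\cap\mathcal X_s$ such that*
$$\limsup_nP_G\big(|R_n(m)|>\epsilon_nn^{-1/2-s/5}\big)\ge1/200.$$

**Proof.** Let $\mathcal Y$ be the set of continuous probability densities on $[0,1]$ with $\lambda<g<\bar\lambda$, with the supremum metric. The space $\mathcal Y\times\mathcal X_s$ is open in a complete metric space, so Baire's theorem applies. Let $U_k$ be the set of pairs $(g,m)$ such that

$$P_G\big(|R_n(m)|>\epsilon_nn^{-(2+s)/5}\big)>1/200\quad\text{for some }n\ge k.$$

For fixed $n$, expression (2) is continuous in $(g,m)$ uniformly in the data, and the law of the data is continuous in $g$ in total variation. Hence $U_k$ is open.

To see that $U_k$ is dense, take any $(g_*,m_*)$ and a small $\eta$. For large $n$ choose $\xi$ as in (5). By linearity,

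$$\eta R_n(m_w)=R_n(m_*+\eta m_w)-R_n(m_*).$$

One of the two terms on the right therefore has absolute value at least $\frac12c\eta^3n^{-(2+s)/5}$ with $G_\xi$-probability at least $1/130$. If $n\ge k$ and $\epsilon_n<c\eta^3/2$, one of the pairs $(g_\xi,m_*+\eta m_w)$ and $(g_\xi,m_*)$ lies in $U_k$. Both are within $O(\eta)$ of $(g_*,m_*)$.

Thus $\bigcap_kU_k$ is dense, and it contains a pair with $|m|_s\le1$. This proves (a). For (b), apply the same argument to $\mathcal X_s$ with $G$ fixed, using the weights $m_w$ from the proof of Theorem 2.2. □

## 3 The second order term of the two NPMLEs

Let $G_n$ maximize the likelihood over all distribution functions. As in van der Laan and Jewell (2001), we take $G_n$ to be a step function with finitely many jumps. Let $\check F_n$ be the ordinary current status NPMLE, which maximizes the likelihood over all nondecreasing $F$ with values in $[0,1]$. Neither estimator uses $H$. Note that $\check F_n$ is not a substitution estimator in our sense, because $x\check F_n(x)$ need not be convex.

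**Theorem 3.1** *The following statements hold uniformly over all $G$ with $dG\ge\lambda\,dx$ on $[0,1]$, and in particular over $\mathcal G_0$.*

*(a) For the estimator $F_{G_n}$ and $0\le s\le2$, $R_n(m)=O_P(n^{-(2+s)/5})$ uniformly in $m\in\mathcal M_s$.*

*(b) For the estimator $\check F_n$, $R_n(m)=O_P(n^{-2/3})$ uniformly in $m\in\mathcal M_1$.*

Part (b) is a uniform version of the result of Huang and Wellner (1995). We include their short argument so that the comparison is made over one class. Part (a) uses the interpolated score equation of van der Laan and Jewell (2001), together with a bound on the spacings of the jumps of $G_n$.

For functions on $[a,b]$, let $\|f\|_{V_1}$ be the supremum norm plus the total variation. For absolutely continuous $f$, let $\|f\|_{V_2}=|f|_0+\|f'\|_{V_1}$. Boundedness in either norm is preserved under products, and under reciprocals of functions bounded away from zero. By (1), $\|F_G\|_{V_2}\lesssim1$ for every $G$. Write $P$ for the law of $(C,\Delta)$ and $\|\cdot\|$ for the $L^2(P)$-norm.

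**Lemma 3.1** *Let $q\in\{1,2\}$, $B<\infty$ and $r_n=n^{-q/(2q+1)}$. Let $\Psi$ be the class of functions $\psi(x,\Delta)$ such that $\psi(\cdot,0)$ and $\psi(\cdot,1)$ have $V_q$-norm at most $B$. Then, uniformly in $G$,*

$$\sup_{\psi\in\Psi}\frac{|(P_n-P)\psi|}{r_n\|\psi\|+r_n^2}=O_P(1).$$

**Proof.** The sections of $\psi$ are differences of bounded monotone functions if $q=1$, and of bounded Lipschitz convex functions if $q=2$. The bracketing entropy of $\Psi$ in $L^2(P)$ is therefore $O(\epsilon^{-1/q})$, uniformly in $P$ (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Corollary 2.7.10). So the bracketing integral satisfies $\mathcal J(t)\lesssim t^{1-1/(2q)}$ for bounded $t$.

Lemma 3.4.2 of the same book states that, for a uniformly bounded class,

$$E\sup_{\|\psi\|<t}|(P_n-P)\psi|\lesssim n^{-1/2}\mathcal J(t)\Big\{1+\frac{\mathcal J(t)}{t^2n^{1/2}}\Big\}.$$

For $t\ge r_n$ the right side is $O(r_nt\,(r_n/t)^{1/(2q)})$. Apply this with $t=2^kr_n$, divide by $r_nt$, and sum over $k\ge0$. □

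**Proof of Theorem 3.1.** Put $\hat F=F_{G_n}$ and $q=2$ in (a), and $\hat F=\check F_n$ and $q=1$ in (b). Write $F=F_G$ and $u=\hat F-F$. The function $F$ is uniformly bounded away from $0$ and $1$ on $[a,b]$.

*The rate of $u$.* We use the convexity argument of van de Geer (1993). Let $\hat p$ and $p$ be the conditional probabilities of $\Delta$ given $C$ under $\hat F$ and $F$, and put $\psi=(\hat p-p)/(\hat p+p)$. Since $(\hat p+p)/2$ belongs to the model,

$$0\le P_n\log\frac{2\hat p}{\hat p+p}\le P_n\psi.$$

Also

$$P\psi=-\frac12\int u^2\Big\{\frac1{\hat F+F}+\frac1{2-\hat F-F}\Big\}dH\le-\|u\|^2.$$

Hence $\|u\|^2\le(P_n-P)\psi$. The sections of $\psi$ have bounded $V_q$-norm, and $\|\psi\|\lesssim\|u\|$. Lemma 3.1 gives $\|u\|=O_P(r_n)$.

*A sufficient condition.* Let $\|m\|_{V_q}\lesssim1$. Suppose that, with probability tending to one, there is a function $e$ such that

$$\|e\|_{V_q}\lesssim1,\qquad\|e\|\lesssim\|u\|,\qquad P_n\{(m-e)(\Delta-\hat F)\}=0. \tag{6}$$

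Substituting the last equation in (2), and using $P\{e(\Delta-F)\}=0$, gives

$$R_n(m)=P(eu)-(P_n-P)\{e(\Delta-F)+(m-e)u\}.$$

By Lemma 3.1, both terms are $O_P(r_n^2)$.

*Part (b).* Almost everywhere on $[a,b]$ we have $F'(x)=x^{-2}\int_0^xt\,dG(t)\ge\lambda/2$. Thus $m=\beta\circ F$ on $[a,b]$ for a function $\beta$ on $[0,1]$ with Lipschitz constant at most $2/\lambda$. At the monitoring times, $\check F_n$ is the isotonic regression of the $\Delta_i$ (Groeneboom and Wellner, 1992). Its residuals therefore sum to zero on each of its level sets. So $e=\beta\circ F-\beta\circ\check F_n$ satisfies (6).

*Part (a) for $s=2$.* Let $a=\tau_0<\dots<\tau_k=b$ consist of $a$, $b$ and the jump points of $G_n$ in $(a,b)$. Put $d_j=\tau_j-\tau_{j-1}$. On $[\tau_{j-1},\tau_j]$ the function $K_{G_n}$ is linear. With $\pi_j(x)=(x-\tau_{j-1})^2(\tau_j-x)^2$, we obtain

$$\int_{\tau_{j-1}}^{\tau_j}\pi_j''\,(K_G-K_{G_n})\,dx=\int_{\tau_{j-1}}^{\tau_j}\pi_j\,dG\ge\lambda d_j^5/30.$$

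The integral of $(\pi_j'')^2$ over this interval is a constant times $d_j^5$. The Cauchy–Schwarz inequality and summation over $j$ give

$$\sum_jd_j^5\lesssim\|u\|^2. \tag{7}$$

Consequently $\tau_1<a'$ and $\tau_{k-1}>b'$ with probability tending to one. Since $u$ is uniformly Lipschitz and $\|u\|\to0$ in probability, we may also assume that $v(x)=x\hat F(x)(1-\hat F(x))$ is bounded away from zero on $[a,b]$.

Let $f=mv$, and let $\tilde f$ be its linear interpolant at the points $\tau_j$, extended by zero. Then $\tilde f$ vanishes outside $[\tau_1,\tau_{k-1}]$ and changes slope only at jumps of $G_n$. For small $|t|$, the function $G_n+t\tilde f'$ is therefore a distribution function, where $\tilde f'$ is the right derivative. Its integral is $K_{G_n}+t\tilde f$. Differentiating the loglikelihood at $t=0$ gives

$$P_n\{(\tilde f/v)(\Delta-\hat F)\}=0.$$

So $e=(f-\tilde f)/v$ satisfies the last condition of (6). It satisfies the first because linear interpolation does not increase the $V_2$-norm.

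Between consecutive points $\tau_j$, the function $\hat F$ is a linear function of $1/x$ with bounded coefficients. Hence $f'$ is uniformly Lipschitz on each piece, and $|f-\tilde f|\lesssim d_j^2$ there. By (7), $\|e\|^2\lesssim\sum_jd_j^5\lesssim\|u\|^2$. This verifies (6), so $R_n(m)=O_P(n^{-4/5})$.

*Part (a) for $s<2$.* Let $\bar m$ be the convolution of $m$ with a smooth, even, compactly supported probability density at bandwidth $\delta=n^{-1/5}$. Then $|m-\bar m|_0\lesssim\delta^s$ and $|\bar m|_2\lesssim\delta^{s-2}$. The case $s=2$, applied with a slightly larger interval in place of $J$, gives $R_n(\bar m)=O_P(\delta^{s-2}n^{-4/5})$. Directly from (2),

$$R_n(m-\bar m)=O_P\big(\delta^s(n^{-2/5}+n^{-1/2})\big).$$

Both are $O_P(n^{-(2+s)/5})$. □

**Corollary 3.1** *For any sequence of substitution estimators and any $\epsilon_n\downarrow0$, there are a $G\in\mathcal G_0$ and a continuously differentiable $m\in\mathcal M_1$ at which its second order term is not $O_P(\epsilon_nn^{-3/5})$, while that of $\check F_n$ is $O_P(n^{-2/3})$.*

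**Proof.** Apply Theorem 2.3(a) with $s=1$ and the sequence $\epsilon_n^{1/2}$, together with Theorem 3.1(b). □

## 4 Attaining the bounds when the density is smoother

To match Theorem 2.1 for $\gamma>0$ we must remove the bias down to the scale $(n\log n)^{-1/5}$. At that scale a kernel estimator of $g$ has variance of order $\log n$ and is often negative. We replace it by a positive product with nearly the same expectation, and use only the high frequency part of that product.

The product is a Poisson estimator of the kind used by Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). We also use twicing kernels (Newey, Hsieh and Robins, 2004) and cross-fitting (see Newey and Robins, 2017).

**Theorem 4.1** *Suppose that $H$ is known and $0<\gamma\le2$. There is a randomized substitution estimator, depending on $H$, $J$, $\lambda$, $\bar\lambda$ and $\gamma$, such that for each $s\in[0,2]$, uniformly over $\mathcal G_\gamma\times\mathcal M_s$,*

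$$R_n(m)=\begin{cases}O_P\big((n\log n)^{-(2+s+\gamma)/5}\big),&\gamma<1/2,\\[2pt] O_P\big((n/\log n)^{-1/2-s/5}\big),&\gamma\ge1/2.\end{cases}$$

**Proof.** Since $\mathcal G_\gamma\subset\mathcal G_{1/2}$ for $\gamma\ge1/2$, we may assume $\gamma\le1/2$. Write $K=K_G$ and $\omega(x)=m(x)h(x)/x$. Then $\mu_m(F_G)=\int\omega K$ and $|\omega|_s\lesssim1$. Fix compact intervals $J\subset J_1\subset J_2\subset(a,b)$, each in the interior of the next.

*Step 1: reduction.* Suppose that $\tilde K$ is convex and continuously differentiable on $J$, and that

$$0<\tilde K(a')<a'\tilde K'(a'),\qquad\tilde K'(b')<1. \tag{8}$$

Then $\tilde K=K_{\tilde G}$ on $J$ for a distribution function $\tilde G$. To obtain it, place mass $\tilde K'(a')$ at $a'-\tilde K(a')/\tilde K'(a')$, set $\tilde G=\tilde K'$ on $J$, and place the remaining mass at $1$.

The true $K$ satisfies (8) with margins that are uniform over $\mathcal G_\gamma$. It therefore suffices to construct $\tilde K$ on $J$ with three properties: it is convex with probability tending to one; $\tilde K$ and $\tilde K'$ are uniformly consistent; and $\int\omega\tilde K$ has the required expansion. When the construction fails to give a convex function satisfying (8), we return the uniform distribution.

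Split the sample into two halves whose sizes differ by at most one. We use the first half for a pilot estimator, and prove the expansion with $P_n$ replaced by the empirical measure $P'$ of the second half. Exchanging the halves, and averaging the two distribution functions with weights proportional to the sizes of their second halves, then gives the theorem.

*Step 2: kernels and the pilot.* Let $k^0$ be smooth, even and supported in $[-1/2,1/2]$, with integral one and second moment zero. Put $k=2k^0-k^0*k^0$. This kernel is even, is supported in $[-1,1]$, and has the same integral and second moment as $k^0$.

Write $k_\beta(x)=k(x/\beta)/\beta$ and $S_\beta f=k_\beta*f$, and define $S^0_\beta$ likewise from $k^0$. Taylor expansion gives $|(1-S_\beta)f|_0\lesssim\beta^s|f|_s$, and $(1-S_\beta)K^{(l)}=O(\beta^{2+\gamma-l})$ on $J_2$ for $l=0,1,2$. The same bounds hold for $S_\beta^0$. Since $1-S_\beta=(1-S^0_\beta)^2$, any $f$ vanishing outside $J_1$ satisfies, for small $\beta$,

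$$\Big|\int f\,(1-S_\beta)K\Big|=\Big|\int(1-S^0_\beta)f\cdot(1-S^0_\beta)K\Big|\lesssim\beta^{2+s+\gamma}|f|_s. \tag{9}$$

Take $\beta=(\log n/n)^{1/(5+2\gamma)}$. Let $\bar K(x)$ be the average of $k_\beta(x-C_i)C_i\Delta_i/h(C_i)$ over the first half of the sample. On $J_2$ its mean is $S_\beta K$. Apply Bernstein's inequality on a polynomially fine grid. With probability tending to one, it bounds the random part of $\bar K^{(l)}$ on $J_2$ by a constant times $\{\log n/(n\beta^{1+2l})\}^{1/2}$. On that event $D=K-\bar K$ satisfies

$$\sup_{J_2}|D^{(l)}|\lesssim\beta^{2+\gamma-l},\qquad l=0,1,2. \tag{10}$$

Note that $\beta^{2+\gamma}=o(n^{-2/5})$. From now on we condition on a pilot satisfying (10).

For observations in the second half, put $Y=(C\Delta-\bar K(C))/h(C)$. This variable is bounded when $C\in J_2$, and $E\{f(C)Y\}=\int fD$ for $f$ supported in $J_2$.

*Step 3: the linear part.* For a bandwidth $\alpha\to0$ with $\alpha\ge n^{-1/5}$, define

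$$\hat K(x)=S_\alpha\bar K(x)+P'\{k_\alpha(x-C)Y\},\qquad x\in J.$$

Its mean is $S_\alpha K$. As in step 2, with probability tending to one,

$$\sup_J|\hat K^{(l)}-K^{(l)}|\lesssim\alpha^{2+\gamma-l}+\Big(\frac{\log n}{n\alpha^{1+2l}}\Big)^{1/2},\qquad l=0,1,2. \tag{11}$$

Let $\hat R=\int\omega(\hat K-K)-P'\{m(\Delta-F_G)\}$. Because $m(\Delta-F_G)=\omega(Y-D/h)$, the variable $\hat R$ is a constant plus $P'\{(S_\alpha\omega-\omega)Y+\omega D/h\}$. Hence

$$E\hat R=-\int\omega\,(1-S_\alpha)K,\qquad\operatorname{Var}\hat R\lesssim\frac{\alpha^{2s}+n^{-4/5}}n\lesssim\frac{\alpha^{2s}}n. \tag{12}$$

If $\gamma=1/2$, take $\tilde K=\hat K$ and $\alpha=A(\log n/n)^{1/5}$. For a large constant $A$, (11) gives $\hat K''\ge\lambda/2$ on $J$, as well as the required consistency. By (9) and (12), $\hat R=O_P(\alpha^{s+5/2})$. This proves the theorem for $\gamma\ge1/2$.

*Step 4: the positive product.* Let $\gamma<1/2$. Put

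$$\epsilon=\frac{\min(\gamma,1/2-\gamma)}{40},\qquad p=\frac4\epsilon,\qquad\alpha=n^{-1/5+\epsilon},\qquad\delta=(\kappa n\log n)^{-1/5},\qquad\theta=\frac{\lambda}{12|k|_0},$$

where the constant $\kappa>0$ is chosen below.

Let $M$ be an independent Poisson variable with mean $\nu=n/4$. Using the first $M$ observations of the second half, define for $x\in J_1$

$$V(x)=\theta\prod_{i=1}^M\{1+U_i(x)\},\qquad U_i(x)=\frac{k_\delta''(x-C_i)Y_i}{\nu\theta}.$$

The probability that $M$ exceeds the number of available observations tends to zero, and in that case we return the uniform distribution. For the calculations we may therefore regard the second half as the beginning of an infinite sample.

Since $|U_i|\lesssim(n\delta^3)^{-1}\to0$, we have $V>0$ for large $n$. Moreover,

$$\nu EU_1(x)=S_\delta D''(x)/\theta=O(\beta^\gamma),\qquad\nu EU_1(x)^2\le\frac{B}{n\delta^5}=B\kappa\log n,$$

where $B$ does not depend on $\kappa$. The Poisson generating function gives

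$$EV(x)=\theta\exp\{S_\delta D''(x)/\theta\}=\theta+S_\delta D''(x)+O(n^{-\gamma/3}), \tag{13}$$

because $\beta^{2\gamma}=O(n^{-\gamma/3})$. It also gives

$$EV(x)^p=\theta^p\exp\big[\nu E\{(1+U_1(x))^p-1\}\big]\lesssim n^{p^2B\kappa},$$

since $(1+z)^p-1\le pz+p^2z^2$ for small $|z|$. Choose $\kappa=\epsilon/(4pB)$, so that $(EV(x)^p)^{1/p}\lesssim n^{\epsilon/4}$.

The observations used in $V$ form a Poisson process, and $V(x)$ depends only on those with $|C_i-x|\le\delta$. Let $f$ be bounded and supported in a subinterval of $J_1$ of length $l\ge\delta$. Divide that interval into pieces of length $3\delta$, the last possibly shorter. The integrals of $fV$ over the even pieces are independent, and so are those over the odd pieces. The Marcinkiewicz–Zygmund inequality yields

$$\Big(E\Big|\int f(V-EV)\Big|^p\Big)^{1/p}\lesssim|f|_0\,(l\delta)^{1/2}n^{\epsilon/4}. \tag{14}$$

In particular, the average of $V$ over an interval of length $\alpha$ has mean $\theta+o(1)$ and centered $L^p$-norm $O(n^{-\epsilon/4})$. It exceeds $2\theta$ with probability $O(1/n)$. A union bound over a grid of such intervals shows that, with probability tending to one,

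$$\int_{x-\alpha}^{x+\alpha}V\le6\theta\alpha\quad\text{for all }x\in J. \tag{15}$$

*Step 5: the estimator and its convexity.* Put

$$\Lambda(x)=x_+-\int(x-y)_+k_\alpha(y)\,dy.$$

This function is even and supported in $[-\alpha,\alpha]$, with $|\Lambda|\lesssim\alpha$ and $|\Lambda'|\lesssim1$. Its second distributional derivative is the unit mass at zero minus $k_\alpha$. Also $\int\Lambda=-\frac12\int y^2k_\alpha(y)\,dy=0$. Consequently

$$(\Lambda*f)''=(1-S_\alpha)f,\qquad|\Lambda*\omega|_0\lesssim\alpha^{2+s}. \tag{16}$$

Define

$$W=S_\delta\bar K''+V-\theta,\qquad\tilde K=\hat K+\Lambda*W\quad\text{on }J.$$

By (10) and (15), $\Lambda*W=O(\alpha^2)$ and $(\Lambda*W)'=O(\alpha)$. Together with (11), this shows that $\tilde K$ and $\tilde K'$ are uniformly consistent. Furthermore,

$$\tilde K''=\hat K''+(1-S_\alpha)S_\delta\bar K''+V-S_\alpha V.$$

The first term is at least $\lambda-o(1)$, by (11). The second is $O(\alpha^\gamma+\beta^\gamma)$, by (10). The third is positive. Finally, (15) gives $S_\alpha V\le6\theta|k|_0=\lambda/2$. Thus $\tilde K$ is convex with probability tending to one.

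*Step 6: the second order term.* The term to be bounded is

$$\tilde R=\hat R+\int(\Lambda*\omega)W.$$

By (13), $EW=S_\delta K''+O(n^{-\gamma/3})$ on $J_1$. Also $\Lambda*S_\delta K''=(1-S_\alpha)S_\delta K$. So (12) and (16) give

$$E\tilde R=-\int(1-S_\alpha)\omega\cdot(1-S_\delta)K+O(\alpha^{2+s}n^{-\gamma/3}).$$

The integral is $O(\delta^{2+s+\gamma})$ by (9), because $|(1-S_\alpha)\omega|_s\lesssim1$. The other term is $O(n^{-(2+s)/5-\gamma/3+4\epsilon})$, which is $o(\delta^{2+s+\gamma})$ since $4\epsilon<2\gamma/15$.

By (12), (14) and (16), the standard deviation of $\tilde R$ is at most a constant times

$$\alpha^sn^{-1/2}+\alpha^{2+s}\delta^{1/2}n^{\epsilon/4}\lesssim n^{-1/2-s/5+5\epsilon}.$$

This too is $o(\delta^{2+s+\gamma})$, since $5\epsilon<(1/2-\gamma)/5$. Hence $\tilde R=O_P(\delta^{2+s+\gamma})$, which completes the proof. □

The logarithm in Theorem 4.1 decides the boundary case for efficiency.

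**Corollary 4.1** *Let $H$ be known and $s,\gamma\in[0,2]$. A substitution estimator with $R_n(m)=o_P(n^{-1/2})$ uniformly over $\mathcal G_\gamma\times\mathcal M_s$ exists if and only if one of the following holds:*

*(i) $\gamma=0$ and $s>1/2$;*

*(ii) $\gamma>0$, $s>0$ and $s+\gamma\ge1/2$.*

*If $s+\gamma<1/2$, no substitution estimator of $\mu_m(F_G)$ is $n^{1/2}$-consistent uniformly over this class.*

**Proof.** Existence follows from Theorems 3.1 and 4.1. Theorem 2.2 excludes $s=0$, and Theorem 2.1 excludes the remaining cases. The last assertion follows from Theorem 2.1, because the linear term in (2) is uniformly $O_P(n^{-1/2})$. □

## 5 Discussion

Theorem 2.3(b), with $s=1$, applies to every absolutely continuous $G$ with $0<F_G<1$ on $J$. It gives a function $r_1=mh$ that satisfies the hypotheses of Theorem 4.1 of van der Laan and Jewell (2001), but whose second order term is not $O_P(n^{-t})$ for any $t>7/10$. The step of their proof that fails compares the linear interpolation errors of two functions using only bounds on their first derivatives. Such errors are governed by second derivatives. Theorem 3.1(a) recovers their conclusion when $m'$ is Lipschitz and $g$ is bounded below. Our lower bounds do not affect their rate $n^{-2/5}$ for estimating $F_G$.

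The lower bounds are a cost of substitution, and other estimators escape them. Suppose that $H$ is known, and let $\bar F$ be the submodel NPMLE from one half of the sample. The one-step estimator $\mu_m(\bar F)+P'\{m(\Delta-\bar F)\}$ has remainder $-(P'-P)\{m(\bar F-F_G)\}$. After cross-fitting, its second order term is $O_P(n^{-9/10})$ uniformly over $\mathcal G_0\times\mathcal M_0$. Nor do the bounds apply when $G$ is refitted for each functional, as in targeted maximum likelihood (van der Laan and Rubin, 2006). They apply when a single estimated distribution is reported and all functionals are computed from it.

Three questions remain open. For $\gamma\ge1/2$ our upper and lower bounds differ by the factor $(\log n)^{1/2+s/5}$. For $\gamma>0$ our estimator uses $H$ and $\gamma$, and we have not shown that the same orders can be attained without this knowledge. Finally, we have identified the worst case order of the NPMLE itself only for $\gamma=0$. For smooth $g$ and Lipschitz weights, our results place it between $n^{-7/10}$ and $n^{-3/5}$. They therefore do not settle whether, in that case, it improves on the bound $n^{-2/3}$ for the ordinary NPMLE.
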